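# On the Sparsity–Throughput Tradeoff of Linear Recoding in Layered Erasure Networks of Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract—**Sparse Network Coding (SNC) keeps decoding cheap by combining few source packets in each coded packet, but recoding at relays makes the packets denser. It has remained unclear whether relays can preserve sparsity and still obtain the throughput of Random Linear Network Coding (RLNC). We show that in general they cannot. We study feedback-free layered broadcast networks with $L$ hops, degree $d\ge2$, independent erasures of probability $\varepsilon\in(0,1)$, and girth at least $L^2$. Their capacity per node is $1-\varepsilon^d$, whereas decode-and-forward along disjoint paths gives $1-\varepsilon$. We prove that every linear scheme with an average of at most $w$ non-zero coefficients per packet in each layer has throughput at most $1-\varepsilon+O(d^4\ln(ew)/L)$. The bound holds for every field size, generation size and block length, and it counts partial decoding. We also give a recoding scheme of matching order. For fixed $d$ and $\varepsilon$, large $L$ and $w\ge L^7$, the optimal throughput is $1-\varepsilon+\Theta(\min\{1,\ln w/L\})$. On these networks, any fixed gain over decode-and-forward therefore requires packets whose weight is exponential in the number of hops.

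## I. Introduction

In Random Linear Network Coding (RLNC), every node of a network transmits random combinations of the packets it has received [1]. This recoding achieves the capacity of broadcast erasure networks without feedback [5], [6]. Its drawback is that the resulting equations are dense. Sparse Network Coding (SNC) limits the number of source packets in a coded packet, called its weight [2]. Low weight shortens the headers and simplifies decoding. It also favours partial decoding, i.e., the recovery of some source packets before the whole generation is decodable [3], [4].

Sparsity and recoding work against each other, since a sum of sparse packets is usually heavier than its terms. Sehat and Pahlavani [4] confine their study of partial decoding to one hop for this reason. They point out that no recoding mechanism for multi-relay networks is guaranteed to preserve sparsity. A relay can always preserve it by declining to mix, so the substance of the problem is whether sparsity is compatible with the throughput gain of recoding.

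We are not aware of an earlier converse that answers this question. The observation that weights add up does not give one. A relay can cancel coefficients by Gaussian elimination, discard heavy packets, or search an arbitrarily large buffer for light combinations. The source can also plant packets that are meant to cancel other packets many hops later. A converse has to allow for all of these.

This paper makes the following contributions. They concern linear schemes on feedback-free, $d$-regular layered networks with $L$ hops and independent erasures of probability $\varepsilon$.

1. We prove that, if the girth is at least $L^2$, every scheme of average weight at most $w$ in each layer has throughput at most $1-\varepsilon+10^4d^4\ln(ew)/L$. For fixed $d$, schemes of subexponential weight thus lose the entire gain of recoding as $L\to\infty$.
2. We extend the bound to almost all wide networks when every packet has weight at most $w$. We also extend it to all networks of girth above $4L$ when each source packet enters at a single node.
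3. We construct a recoding scheme that matches the bound up to constants depending on $d$ and $\varepsilon$. For fixed $0<\eta<\varepsilon-\varepsilon^d$, large $L$ and girth at least $L^2$, the least weight that gives throughput $1-\varepsilon+\eta$ is $\exp(\Theta(\eta L))$.

Section II reviews earlier work and Section III defines the model. Section IV proves the upper bound and Section V presents the recoding scheme. Section VI combines the two, and Section VII concludes.

## II. Related Work

The authors of [3] derived the probability of partial decoding for RLNC. The authors of [4] approximated it for SNC and used the approximation to tune the sparsity. Both treat a single hop. The capacity of wireless erasure networks was found in [5], and the authors of [6] showed that RLNC attains it. With feedback, the unicast capacity can be reached without coding [7], so the absence of feedback is essential to our result.

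Several recoding rules have been designed to slow the growth of the weight. They include perpetual codes [8], band codes [9], the rules of [10], and SpaRec [11]. Chunked codes [12] and BATS codes [13] let relays mix packets only within small groups. These works analyze particular constructions and do not limit what other linear schemes can do. Our scheme in Section V uses the chunks of [12], which it progressively splits among the relays.

The closest lower bounds known to us are logarithmic. Fountain codes without a precode need logarithmic average weight to recover every packet [14], and the authors of [15] proved a similar bound for update-efficient codes. For line networks, the authors of [16] showed that the processing length needed at the relays grows logarithmically with the number of hops.

Our main tool is the minimum-norm, or lexicographically optimal, base of a matroid, due to Fujishige [17]. Lemma 1 collects elementary properties of this base. What we add is an analysis of how it changes when columns are summed, and the use of that analysis in a converse for network coding.

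## III. Problem Statement

An $(N,L,d)$ *network* has layers $1,\dots,L+1$ of $N$ nodes each. The links from each layer to the next form a simple $d$-regular bipartite graph, where $d\ge2$. The *girth* is the length of a shortest cycle when directions are ignored. The nodes of layer 1 have access to $n$ source packets over $GF(q)$. The nodes of layer $L+1$ pass everything they receive to the decoder.

Each node in layers $1,\dots,L$ broadcasts $T$ packets. Each packet is erased on each outgoing link independently, with probability $\varepsilon\in(0,1)$.

In a *linear scheme*, every packet is a combination of source packets, and its *header* is the vector of its coefficients in $GF(q)^n$. Layer 1 may send arbitrary headers. A node $v$ in a later layer waits for the previous layer to finish and then sends $T$ combinations of the packets it received. Its choice may be any function of

- the topology,
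- shared randomness that is independent of the erasures, and
- the erasures on all links that lie on directed paths ending at $v$.

Thus $v$ may use everything that happened upstream, but it has no feedback.

A scheme has *weight at most* $w$, where $w\ge1$, if the expected number of non-zero header entries sent by each layer is at most $wNT$. A node *uses* source packet $j$ if one of the headers it sends has a non-zero $j$th entry. A scheme has *separate sources* if each source packet is used by at most one node of layer 1.

As in [3], [4], source packet $j$ is decoded if the unit vector $e_j$ lies in the row space of the decoding matrix. Let $X$ be the number of decoded packets. The *throughput* is $E[X]/(NT)$. For a given network and field, $R(w)$ denotes the supremum of the throughput over all $n$, $T$ and linear schemes of weight at most $w$.

A packet is lost on all its links with probability $\varepsilon^d$, so $R(w)\le1-\varepsilon^d$. RLNC approaches this value. Decode-and-forward along $N$ disjoint paths approaches $1-\varepsilon$. Our aim is to locate $R(w)$ between the two.

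## IV. Throughput Analysis

We first define a fractional measure of how far a source packet has been decoded. We then bound the throughput in three steps.

1. In a network of large girth, copies of a source packet rarely meet (Lemma 3).
2. If the packets are sparse, most of the delivered rank travels along single paths for many hops at a time (Lemma 4).
3. Without feedback, single paths cannot carry more than $1-\varepsilon$ per transmission (Lemma 5).

### A. Fractional partial decoding

Let $V\subseteq GF(q)^I$ be a subspace. Let $c_j$, $j\in I$, be the columns of a matrix with row space $V$, and let $\operatorname{rk}(S)$ be the rank of the columns in $S\subseteq I$. Write $x(S)=\sum_{j\in S}x_j$.

**The minimum-norm base [17].** Among the vectors $x\ge0$ with $x(S)\le\operatorname{rk}(S)$ for all $S$ and $x(I)=\dim V$, take the one of least Euclidean norm. We call $x_j\in[0,1]$ the *share* of coordinate $j$ in $V$.

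A decoded source packet has share 1. A single coded packet of weight $k$ gives share $1/k$ to each of its source packets.

Call $S$ *tight* if $x(S)=\operatorname{rk}(S)$. By submodularity, tight sets are closed under unions and intersections. If $x_i<x_j$, some tight set contains $i$ but not $j$, because otherwise moving a little mass from $j$ to $i$ would reduce the norm. Hence every set $S_\lambda=\{j:x_j\le\lambda\}$ is tight.

For $\lambda>0$ and every $S$,
$$\operatorname{rk}(S)+\lambda|I\setminus S|\ \ge\ x(S)+\lambda|I\setminus S|\ \ge\ \sum_j\min\{x_j,\lambda\},\tag{1}$$
with equality at $S=S_\lambda$. If $\lambda$ is not one of the shares, $S_\lambda$ is the only minimizer of the left side. The same argument applies to any feasible vector whose sublevel sets are all tight, so such a vector must equal $x$.

For a subspace $U$ of the space containing the columns, put
$$h_\lambda(U)=\dim U+\lambda\,|\{j:c_j\notin U\}|,\qquad \rho_\lambda(V)=\min_U h_\lambda(U).$$
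By (1), $\rho_\lambda(V)=\sum_j\min\{x_j,\lambda\}$. We define the *potential*
$$\Psi(V)=\int_0^1\rho_\lambda(V)\,\frac{d\lambda}{\lambda}=\sum_j x_j\ln\frac{e}{x_j}.\tag{2}$$

**Lemma 1.** Shares and potentials have the following properties.

(a) In a direct sum on disjoint coordinates, each summand keeps its shares and the potentials add. Zero columns have no effect.

(b) If $V\subseteq V'$, each share in $V$ is at most the corresponding share in $V'$, and $\Psi(V)\le\Psi(V')$.

(c) Deleting $k$ columns lowers no remaining share, and lowers $\Psi$ by an amount in $[0,k]$.

(d) A column spanned by columns of share at most $\lambda$ has share at most $\lambda$.

(e) Adding to each column a combination of columns of strictly smaller share changes no share.

(f) If $V$ has $k$ non-zero columns and $w\ge1$, then $\Psi(V)\le(\dim V)\ln w+k/w$.

*Proof.* Part (a) follows from the definition.

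For (b) and (c), let primes refer to the larger space and to the matrix after deletion, respectively. Take $\lambda$ different from all shares. Let $S$ and $S'$ minimize $\phi(\cdot)=\operatorname{rk}(\cdot)-\lambda|\cdot|$ and its primed version $\phi'$. In (b), the columns of $V$ are linear images of those of $V'$, so $\operatorname{rk}'-\operatorname{rk}$ is non-decreasing. In (c), this difference is zero on the remaining columns. In both cases,
$$\phi(S\cup S')-\phi(S)\le\phi(S')-\phi(S\cap S')\le\phi'(S')-\phi'(S\cap S')\le0.$$
Uniqueness of $S$ gives $S'\subseteq S$, which proves the claims about shares. The claims about $\Psi$ follow from (2), since one column contributes between $0$ and $\lambda$ to $h_\lambda$.

For (d), if such a column $j$ were outside $S_\lambda$, then $x(S_\lambda\cup\{j\})>\operatorname{rk}(S_\lambda\cup\{j\})$.

For (e), let $I_1,I_2,\dots$ be the level sets of $x$ in increasing order of share, and let $J_i=I_1\cup\dots\cup I_{i-1}$. The operation preserves the span of each sublevel set, so these sets stay tight. By submodularity, the new rank of any set $S$ is at least
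$$\sum_i\big[\operatorname{rk}((S\cap I_i)\cup J_i)-\operatorname{rk}(J_i)\big].$$
Each term is unchanged by the operation and is at least $x(S\cap I_i)$. So $x$ remains feasible, and is therefore still the share vector.

Part (f) follows from $x\ln(e/x)\le x\ln w+1/w$. ∎

Let $P$ be a partition of $I$. We write $V/P$ for the space obtained by replacing the columns of each block $B$ by their sum $c_B$, and call this operation *merging*. Put
$$\bar x_B=\max_{j\in B}x_j,\qquad \mu(V,P)=\sum_jx_j-\sum_B\bar x_B,\qquad D(V,P)=\Psi(V)-\Psi(V/P).$$

**Lemma 2.** Let $x'$ be the share vector of $V/P$. Then:

(a) $0\le\mu(V,P)\le D(V,P)$;

(b) $\sum_B|x'_B-\bar x_B|\le5\mu(V,P)$;

(c) $D(W,P)\le2D(V,P)$ for every subspace $W\subseteq V$.

*Proof.* Fix $\lambda$. Let $h$ and $h_P$ be the cost functions of the columns $c_j$ and $c_B$, and let $D_\lambda=\rho_\lambda(V)-\rho_\lambda(V/P)$. The span $U_0$ of the columns in $S_\lambda$ minimizes $h$. By Lemma 1(d), $c_j\notin U_0$ exactly when $x_j>\lambda$. Let $k_B$ count these columns in block $B$, and put $\nu=\sum_B(k_B-1)_+$. Since $c_B\in U_0$ whenever $k_B=0$,
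$$h_P(U_0)\le\rho_\lambda(V)-\lambda\nu,\qquad\text{and so}\qquad\lambda\nu\le D_\lambda.\tag{3}$$
As $\int_0^1\nu\,d\lambda=\mu(V,P)$, this proves (a).

For (b), write $\mu=\mu(V,P)$ and call a block *tied* if its largest share occurs at least twice. The sum of $\bar x_B$ over tied blocks is at most $\mu$. We build $V/P$ in three steps.

1. In each untied block, replace the column of largest share by $c_B$. By Lemma 1(e), no share changes.
2. Append $c_B$ for each tied block. By Lemma 1(c) and (d), no old share rises and the new column has share at most $\bar x_B$. The rank is unchanged, so the old shares lose at most $\mu$ in total.
3. Delete all columns except the $c_B$. No remaining share falls.

Thus untied and tied blocks each contribute at most $\mu$ to $\sum_B(\bar x_B-x'_B)_+$. Also $\sum_Bx'_B\le\dim V=\sum_B\bar x_B+\mu$. Hence $\sum_B(x'_B-\bar x_B)_+\le3\mu$, which proves (b).

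For (c), the columns of $W$ are the images of the $c_j$ under a linear map. Let $U_*$ be its kernel. Then $\rho_\lambda(W)$ and $\rho_\lambda(W/P)$ are the minima of $h-\dim U_*$ and $h_P-\dim U_*$ over subspaces containing $U_*$. Let $U_1$ attain the second minimum.

A block with $k_B\le1$ contributes equally to $h(U_0+U_1)$ and $h_P(U_0+U_1)$. Any other block contributes at most $\lambda k_B\le2\lambda(k_B-1)$ to the former. Moreover, $h_P(U_0+U_1)+h_P(U_0\cap U_1)\le h_P(U_0)+h_P(U_1)$, because this holds for the dimension and for each indicator $1\{c_B\notin U\}$. Therefore
$$\begin{aligned}\rho_\lambda(W)-\rho_\lambda(W/P)&\le h(U_0+U_1)-h_P(U_1)\\&\le2\lambda\nu+h_P(U_0)-h_P(U_0\cap U_1)\\&\le\lambda\nu+D_\lambda\le2D_\lambda,\end{aligned}$$
where the last line uses (3). Integration against $d\lambda/\lambda$ gives (c). ∎

### B. Upper bound in an erasure network

Fix a scheme of weight at most $w$ and put
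$$\Lambda=NT\ln(ew),\qquad s=12d^2+1.$$
The bound we are aiming for is trivial unless
$$\ln(ew)\le L/(10^4d^4),\tag{4}$$
so we assume (4) in Lemmas 3–5. In particular, $wL\le e^L$ and $s\le L/100$.

Let $n_j$ be the number of first-layer nodes that use source packet $j$. We delete from all headers the coordinates with $n_j>wL$. Since $E\sum_jn_j\le wNT$, the expected number of deleted coordinates is at most $NT/L$. The deletion does not depend on the erasures. All headers below are taken after it.

Let $H_j$ be the subnetwork induced by the first-layer nodes that use $j$ and their descendants in layers up to $L$. Then
$$|H_j|\le n_jd^L\le wLd^L\le e^{dL}.\tag{5}$$

Let $V_u$ be the span of the headers sent by $u$. Let $W_{uv}\subseteq V_u$ be the span of those received on the link $uv$, and let $x_{uv}(j)$ be the share of $j$ in $W_{uv}$. Let $K$ be the rank of all headers sent by layer $L$. By Lemma 1(f),
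$$\psi_l:=\sum_{u\in\text{layer }l}\Psi(V_u)\qquad\text{satisfies}\qquad E[\psi_l]\le\Lambda.\tag{6}$$

For $v$ in layers $2,\dots,L$, let $A_v=\bigoplus_uW_{uv}$, with a separate coordinate $(uv,j)$ for each incoming link and source packet. Let $P_v$ group the coordinates with the same $j$. Then $A_v/P_v=\sum_uW_{uv}\supseteq V_v$. Define
$$\Delta=\sum_vD(A_v,P_v).$$
This is the total potential removed where copies of source packets meet. It accounts for every cancellation between packets from different incoming links.

**Lemma 3.** If no $H_j$ contains a cycle shorter than $L^2$, then $E[\Delta]\le19d^2\Lambda$.

*Proof.* Condition on all headers, and mark each link within layers $1,\dots,L$ independently with probability $9d/L$. We first show that the marks almost always break every cycle of $H_j$.

Put $r=\lfloor(L^2-1)/2\rfloor\ge L^2/3$. Two nodes of $H_j$ are joined in $H_j$ by at most one path of length at most $r$. So a cycle of length $k\ge L^2$ is determined by a sequence of $\lceil k/r\rceil\le6k/L^2$ of its nodes. By (5), there are at most $e^{6dk/L}$ such cycles. The probability that $H_j$ has an unmarked cycle is therefore at most
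$$\sum_{k\ge L^2}e^{-3dk/L}\le Le^{-3dL}.$$

For this proof only, delete every coordinate $j$ for which such a cycle exists. Coordinate $j$ accounts for at most $d|H_j|$ non-zero columns in all the $A_v$ together. By Lemma 1(c) and (5), the deletion lowers $E[\Delta]$ by at most $d\cdot wNTd^L\cdot Le^{-3dL}\le NT$.

Replace each marked link $uv$ by a link into $v$ from a new node that holds $W_{uv}$ and delivers all of it. This turns each remaining $H_j$ into a forest $H'_j$. Call the first-layer nodes and the new nodes *roots*. Starting from the roots, insert the other nodes one at a time, layer by layer. We maintain a space $G$ with two properties.

- Its coordinates are the pairs $(j,C)$, where $C$ is a component of the part of $H'_j$ inserted so far.
- For every inserted node $u$, it contains the copy of $V_u$ obtained by placing entry $j$ at the component of $u$.

Initially, $G$ is the direct sum of the spaces of the roots.

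Consider the insertion of $v$. For each $j$, the in-neighbours of $v$ in $H'_j$ lie in distinct components, because $H'_j$ is a forest. Hence the copies of the $W_{uv}$ in $G$ have disjoint coordinates, and their sum is a copy of $A_v$. Inserting $v$ joins these components, and we merge the corresponding coordinates of $G$. The merged space contains a copy of $A_v/P_v\supseteq V_v$, so both properties persist. By Lemma 2(c), this step lowers $\Psi(G)$ by at least $D(A_v,P_v)/2$.

Since $\Psi(G)\ge0$, the sum of the $D(A_v,P_v)$ is at most twice the total potential of the roots. By Lemma 1(b), (c) and (6), this total has expectation at most $\Lambda+(9d/L)\,dL\Lambda$. Therefore $E[\Delta]\le2(1+9d^2)\Lambda+NT\le19d^2\Lambda$. ∎

For $u$ in layer $l$ and $1\le t\le L-l$, define
$$b_t(u,j)=\max_{\pi}\ \min_{u'v'\in\pi}x_{u'v'}(j),$$
where $\pi$ ranges over the directed paths of $t$ links that start at $u$. This is the largest share of $j$ that one path carries for $t$ hops.

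**Lemma 4.** For every realization of the scheme and the erasures,
$$\sum_{l=1}^{L-s}\ \sum_{u\in\text{layer }l}\ \sum_jb_s(u,j)\ \ge\ (L-s)K-6s(4\Delta+\psi_L).$$

*Proof.* For $l<L$, let $\mathcal A_l=\bigoplus W_{uv}$, the sum being over the links from layer $l$ to layer $l+1$. Let $\mathcal P_l$ group its coordinates $(uv,j)$ by $(v,j)$, and let $\mathcal Q_l$ group them by $(u,j)$.

We trace the packets of layer $L$ backwards. Start with $Y_L=\bigoplus_{v\in\text{layer }L}V_v$. Suppose that
$$Y_{l+1}\subseteq\bigoplus_{v\in\text{layer }l+1}V_v\subseteq\mathcal A_l/\mathcal P_l$$
has been defined. Let $Z_l\subseteq\mathcal A_l$ be its preimage under merging, and set $Y_l=Z_l/\mathcal Q_l$. Then $Z_l/\mathcal P_l=Y_{l+1}$ and $Y_l\subseteq\bigoplus_{u\in\text{layer }l}V_u$, so the construction continues. Merging all coordinates with the same $j$ maps every $Z_l$ onto the span of the headers of layer $L$. Hence $\dim Z_l\ge K$.

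Lemmas 1(a) and 2(c) give $\sum_lD(Z_l,\mathcal P_l)\le2\Delta$. By telescoping,
$$\sum_lD(Z_l,\mathcal Q_l)=\sum_lD(Z_l,\mathcal P_l)+\Psi(Y_L)-\Psi(Y_1)\le2\Delta+\psi_L.$$
Write $\mu_l^{\rm in}=\mu(Z_l,\mathcal P_l)$ and $\mu_l^{\rm out}=\mu(Z_l,\mathcal Q_l)$. Lemma 2(a) yields
$$\sum_l(\mu_l^{\rm in}+\mu_l^{\rm out})\le4\Delta+\psi_L.\tag{7}$$

Let $z_{uv}(j)$ be the shares in $Z_l$. By Lemma 1(a) and (b), $z_{uv}(j)\le x_{uv}(j)$. Put
$$\operatorname{out}(u,j)=\max_vz_{uv}(j),\qquad\operatorname{in}(v,j)=\max_uz_{uv}(j).$$
For $l\le L-2$, both $Z_l$ and $Z_{l+1}$ merge to $Y_{l+1}$. Two applications of Lemma 2(b) give
$$\sum_{v\in\text{layer }l+1}\sum_j|\operatorname{in}(v,j)-\operatorname{out}(v,j)|\le5\mu_l^{\rm in}+5\mu_{l+1}^{\rm out}.\tag{8}$$

Define $f_t(l)=\sum_{u\in\text{layer }l}\sum_j(\operatorname{out}(u,j)-b_t(u,j))_+$. Since $z\le x$, we have $f_1(l)=0$. If $v$ attains $\operatorname{out}(u,j)$, then $b_{t+1}(u,j)\ge\min\{z_{uv}(j),b_t(v,j)\}$. Summing over the links that leave layer $l$, and then using (8), we obtain
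$$\begin{aligned}f_{t+1}(l)&\le\sum_{uv,\,j}(z_{uv}(j)-b_t(v,j))_+\\&\le\mu_l^{\rm in}+\sum_{v,j}(\operatorname{in}(v,j)-b_t(v,j))_+\\&\le6\mu_l^{\rm in}+5\mu_{l+1}^{\rm out}+f_t(l+1).\end{aligned}$$
With (7), this gives $\sum_{l\le L-s}f_s(l)\le6(s-1)(4\Delta+\psi_L)$. Finally, the sum of $\operatorname{out}(u,j)$ over layer $l$ equals $\dim Z_l-\mu_l^{\rm out}\ge K-\mu_l^{\rm out}$. One more use of (7) proves the lemma. ∎

**Lemma 5.** If no node of any $H_j$ lies on a cycle of the network shorter than $4s$, then
$$E\sum_{l=1}^{L-s}\ \sum_{u\in\text{layer }l}\ \sum_jb_s(u,j)\ \le\ (L-s)(1-\varepsilon)NT+5d\,(NT+E[\Delta]).$$

*Proof.* See the Appendix.

**Theorem 1.** In an $(N,L,d)$ network of girth at least $L^2$, every linear scheme of weight at most $w$ satisfies
$$\frac{E[X]}{NT}\le\frac{E[\text{rank of the decoding matrix}]}{NT}\le1-\varepsilon+10^4d^4\,\frac{\ln(ew)}{L}.\tag{9}$$
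This holds for all $q$, $n$ and $T$.

*Proof.* The first inequality holds because unit vectors are independent. The rank is at most $NT$, so we may assume (4). Lemmas 4 and 5 and inequality (6) give
$$(L-s)\big(E[K]-(1-\varepsilon)NT\big)\le5d(NT+E[\Delta])+6s(4E[\Delta]+\Lambda).$$
By Lemma 3 and $s\le13d^2$, the right side is at most $6100d^4\Lambda$. The expected rank at the decoder is at most $E[K]+NT/L$, where the last term restores the deleted coordinates. Since $L-s\ge0.99L$, inequality (9) follows. ∎

Because (9) bounds the rank, an outer code on the source packets does not help. In particular, the theorem applies to chunked and BATS codes, with $w$ equal to the chunk or batch size.

**Corollary 1.** For schemes with separate sources, (9) holds whenever the girth exceeds $4L$.

*Proof.* Assume (4). If two in-neighbours of a node were in $H_j$, they would descend from the same first-layer node and give a cycle of length at most $2L$. So every block of every $P_v$ has at most one non-zero column, and $\Delta=0$. Lemma 3 is then unnecessary, and Lemma 5 applies because $s\le L$. ∎

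**Corollary 2.** Fix $d$, $L$ and $w$, and choose the $L$ bipartite graphs independently and uniformly at random. With probability tending to 1 as $N\to\infty$, every linear scheme in which each header has at most $w$ non-zero entries satisfies (9) with an additional term $o(1)$.

*Proof.* For fixed $k$, any $k$ prescribed links are all present with probability $O(N^{-k})$, by the configuration model [19]. So the expected number of cycles shorter than $L^2$ is bounded. With probability tending to 1, at most $\sqrt N$ first-layer nodes lie on such a cycle or have a descendant on one.

These nodes use at most $wT\sqrt N=o(NT)$ source packets. Include those coordinates in the initial deletion. The hypotheses of Lemmas 3 and 5 then hold, and the proof of Theorem 1 applies. ∎

## V. Recoding Scheme

A node can beat $1-\varepsilon$ by stopping as soon as its $d$ neighbours can decode jointly, even though none of them can decode alone. The price is that its information is then spread over $d$ nodes. The scheme below pays this price at $m$ of the $L$ hops. Put
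$$\gamma=\frac{\varepsilon-\varepsilon^d}{1-\varepsilon^d},\qquad\beta=\frac1{2L^2},\qquad k_i=d^{\,m-i}(L^6+iL^4)\quad(0\le i\le m).$$
For $m\le L$, these sizes satisfy
$$k_i\ge L^6,\qquad dk_{i+1}\ge(1+\beta)k_i,\qquad d^ik_i\le(1+1/L)k_0.\tag{10}$$

Each first-layer node owns $L$ disjoint *chunks* of $k_0$ source packets, one of each type $\tau=1,\dots,L$. Thus $n=NLk_0$. A *fragment of level* $i$ is a list of $k_i$ combinations of the packets of one chunk. Each chunk starts as a fragment of level 0. We fix a perfect matching in each hop, which exists by regularity.

A node in layer $l$ splits its fragments of type $\tau$ if $(l-\tau)\bmod L<m$, and forwards them otherwise. For a fragment of level $i$, the two operations are as follows.

- **Forward.** Send $\lceil(1+2\beta)k_i/(1-\varepsilon)\rceil$ uniformly random combinations of the fragment. The matched neighbour reconstructs the fragment, or substitutes zero packets if it cannot.
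- **Split.** Send $\lceil(1+2\beta)k_i/(1-\varepsilon^d)\rceil$ uniformly random combinations. Each of the $d$ neighbours forms $k_{i+1}$ uniformly random combinations of those it received, and keeps them as a fragment of level $i+1$.

An operation *succeeds* if the resulting fragments together determine the original one.

**Lemma 6.** For fixed $d$ and $\varepsilon$, each operation fails with probability $e^{-\Omega(L^2)}$, uniformly in $q$, $m$ and $i$.

*Proof.* Consider a split and write $k=k_i$. For a set $J$ of neighbours, let $t_J$ count the packets received by at least one member of $J$. Concavity gives $1-\varepsilon^{|J|}\ge(|J|/d)(1-\varepsilon^d)$. By Hoeffding's inequality,
$$t_J\ge(|J|/d)(1+\beta)k\qquad\text{for all }J,$$
except with probability $2^de^{-\Omega(\beta^2k)}$. Condition on such an erasure pattern.

View the combinations as linear forms on $GF(q)^k$, and fix a non-zero vector $a$ in this space. Let $J$ be the set of neighbours whose received forms all vanish at $a$. A given set $J$ occurs with probability at most $q^{-t_J}$. For each neighbour outside $J$, its kept forms then all vanish at $a$ with probability $q^{-k_{i+1}}$, independently of the others. By (10) and a union bound over $a$, the split fails with probability at most
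$$\sum_Jq^{\,k-t_J-(d-|J|)k_{i+1}}\le2^dq^{-\beta k}.$$

In a forward operation, the neighbour receives at least $(1+\beta)k$ forms, except with probability $e^{-\Omega(\beta^2k)}$. These fail to have rank $k$ with probability at most $q^{-\beta k}$. Since $\beta^2k\ge L^2/4$, the lemma follows. ∎

**Theorem 2.** For all $d$ and $\varepsilon$ there is an $L_0$ with the following property. For $L\ge L_0$, every $(N,L,d)$ network, every $q$ and every integer $0\le m\le L$, the scheme above has separate sources, at most $L^6d^m$ non-zero entries in each header, and throughput at least
$$\Big(1-\frac3L\Big)\frac{1-\varepsilon}{1-\gamma m/L}.\tag{11}$$

*Proof.* Packets of different chunks are never mixed, which gives the bound on the weight. Each type is split at exactly $m$ hops, and exactly $m$ types are split at each hop. By regularity, after type $\tau$ has been split $i$ times, every node of the current layer holds $d^i$ fragments of that type. By (10), the transmissions of every node fit in a block of length
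$$T\le(1+3\beta)\Big(1+\frac1L\Big)k_0\Big(\frac{L-m}{1-\varepsilon}+\frac m{1-\varepsilon^d}\Big)=(1+3\beta)\Big(1+\frac1L\Big)Lk_0\,\frac{1-\gamma m/L}{1-\varepsilon}.$$

A chunk takes part in at most $Ld^L$ operations, and it is decoded if all of them succeed. By Lemma 6, this has probability at least $1-1/L$ for large $L$. Thus $E[X]\ge(1-1/L)NLk_0$, and (11) follows. ∎

## VI. Results

The two bounds determine the order of the gain that a given weight allows.

**Theorem 3.** Fix $d\ge2$ and $0<\varepsilon<1$. There are positive constants $c$, $C$ and $L_1$ such that, for $L\ge L_1$, every $(N,L,d)$ network of girth at least $L^2$, every $q$ and every $w\ge L^7$,
$$c\min\Big\{1,\frac{\ln w}L\Big\}\ \le\ R(w)-(1-\varepsilon)\ \le\ C\min\Big\{1,\frac{\ln w}L\Big\}.$$

*Proof.* The upper bound follows from Theorem 1 and $R(w)\le1$. For the lower bound, apply Theorem 2 with
$$m=\min\{L,\lfloor\log_d(w/L^6)\rfloor\}\ge\min\Big\{L,\frac{\ln w}{7\ln d}-1\Big\}.$$
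Expression (11) is at least $(1-\varepsilon)(1+\gamma m/L)-3/L$. The last term is negligible, because $m\to\infty$ as $L\to\infty$, uniformly in $w\ge L^7$. ∎

**Corollary 3.** Fix $d$, $\varepsilon$ and $0<\eta<\varepsilon-\varepsilon^d$. Let $w^*$ be the infimum of the weights $w\ge1$ with $R(w)\ge1-\varepsilon+\eta$. For networks of girth at least $L^2$, as $L\to\infty$,
$$\frac{\eta L}{10^4d^4}-1\ \le\ \ln w^*\ \le\ \frac{\eta L\ln d}{\gamma(1-\varepsilon+\eta)}+O(\ln L).$$

*Proof.* The lower bound is (9). For the upper bound, note that $\alpha=\eta/(\gamma(1-\varepsilon+\eta))$ is less than 1 and satisfies $(1-\varepsilon)/(1-\gamma\alpha)=1-\varepsilon+\eta$. Apply Theorem 2 with $m=\lceil\alpha L\rceil+m_0$, where the constant $m_0$ is large enough to offset the factor $1-3/L$. ∎

The loss caused by sparsity can be an arbitrarily large factor. For $\varepsilon=1-1/d$, the capacity exceeds $1-1/e$. With $d$ fixed and girth at least $L^2$, however, schemes of weight $e^{o(L)}$ have throughput at most $1/d+o(1)$.

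Networks of the required girth exist. Erdős and Sachs [18] showed that, for every $g\ge3$, there is a $2d$-regular graph of girth at least $g$ on $N\le(2d)^g$ vertices. Orient it so that every vertex has in-degree and out-degree $d$. Place a copy of its vertex set in each layer, and link $(a,l)$ to $(b,l+1)$ for each arc $a\to b$. A cycle in this network projects to a closed non-backtracking walk in the graph, so the network has girth at least $g$.

**Corollary 4.** For every $d$ there are a constant $c>0$ and arbitrarily large networks of degree $d$ on which every linear scheme with separate sources and throughput at least $1-\varepsilon+\eta$, where $\eta>0$, needs weight at least $N^{c\eta}/e$.

*Proof.* Take $g=4L+1$ in the construction above, so that $L\ge\ln N/(5\ln(2d))$. Then apply Corollary 1. ∎

## VII. Conclusion

We have shown that no linear recoding mechanism can both preserve sparsity and retain the gain of network coding in all feedback-free relay networks. On regular layered erasure networks of girth at least $L^2$, subexponential weight gives asymptotically nothing beyond decode-and-forward. For large $L$, a fixed gain $\eta$ short of capacity requires weight $\exp(\Theta(\eta L))$. Splitting chunks among the relays attains this order, so elimination at the relays and larger generations can improve only the constant in the exponent.

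The constant in Theorem 1 is large, and the theorem is informative only for long networks. The exact exponent remains open. So do the corresponding tradeoffs for non-linear codes and for networks with many short cycles.

## Appendix: Proof of Lemma 5

Let $\mathcal F_l$ be generated by the randomness of the scheme and the erasures on links that end in layers up to $l$. It determines the headers sent by layer $l$. For $u$ in layer $l$, a source packet $j$ and $\theta\in(0,1)$, define
$$p=\Pr(x_{uv}(j)>\theta\mid\mathcal F_l),\qquad\sigma_t(u)=\Pr(b_t(u,j)>\theta\mid\mathcal F_l).$$
The erasures on the links leaving $u$ are independent and identically distributed. So $p$ does not depend on the out-neighbour $v$, and $\sigma_1=1-(1-p)^d$.

Write
$$\langle\,\cdot\,\rangle=E\sum_{l=1}^{L-s}\sum_{u\in\text{layer }l}\sum_j\int_0^1(\,\cdot\,)\,d\theta,\qquad M_t=\langle\sigma_t\rangle,\qquad\xi=NT+E[\Delta].$$
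The left side of the lemma is $M_s$, and $M_1\ge\dots\ge M_s$. Shares sum to the dimension, and a link delivers $(1-\varepsilon)T$ packets on average. Hence
$$\langle p\rangle\le(L-s)(1-\varepsilon)NT.$$
It therefore suffices to prove $M_s\le\langle p\rangle+5d\xi$. Fix $1\le t\le s-1$. Quotients by $p$ are read as zero when $p=0$.

*Step 1: the branches are independent.* For an out-neighbour $v$ of $u$, let $\chi_{uv}=1\{x_{uv}(j)>\theta\}$. Let $\mathcal E_v$ be the event that $\chi_{uv}=1$ and $b_t(v,j)>\theta$, and put
$$a_v=\Pr(\mathcal E_v\mid\mathcal F_l)=E[\chi_{uv}\,\sigma_t(v)\mid\mathcal F_l].$$
If $u\notin H_j$, all these probabilities vanish. Suppose that $u\in H_j$.

Because there is no feedback, given $\mathcal F_l$ the event $\mathcal E_v$ depends only on the erasures of links that lead to $v$, or to a descendant of $v$ at most $t$ hops later. The head of such a link is joined to $v$ by an undirected path of length at most $2t$ within the layers after $l$. If one link were relevant to two out-neighbours, $u$ would lie on a cycle of length at most $4t+2<4s$. So the events $\mathcal E_v$ are conditionally independent, and
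$$\sigma:=\sigma_{t+1}(u)=1-\prod_v(1-a_v).$$

It follows that
$$\sigma^2\le\sum_va_v^2+2\Big(\sum_va_v-\sigma\Big).\tag{12}$$
To see this, add the events one at a time. A new event of probability $a$ raises $\sigma^2$ by at most $a^2+2a\sigma$, and raises $\sum_va_v-\sigma$ by exactly $a\sigma$.

*Step 2: comparison of consecutive layers.* The Cauchy–Schwarz inequality gives $a_v^2\le p\,E[\chi_{uv}\,\sigma_t(v)^2\mid\mathcal F_l]$. For $i=1,2$,
$$\sum_u\chi_{uv}\,\sigma_t(v)^i\le\sigma_t(v)^i+\Big(\sum_u\chi_{uv}-1\Big)_+.$$
When the last term is integrated over $\theta$ and summed over $j$, it gives $\mu(A_v,P_v)$. By Lemma 2(a), the sum of these quantities over $v$ is at most $\Delta$.

Shifting the range of layers by one adds at most $NT$, since Lemma 1(b) gives $\sum_jb_t(v,j)\le\dim V_v\le T$. Consequently,
$$\Big\langle\sum_va_v\Big\rangle\le\langle\sigma_t\rangle+\xi,\qquad\Big\langle\sum_v\frac{a_v^2}p\Big\rangle\le\langle\sigma_t^2\rangle+\xi.\tag{13}$$

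Put $\omega=(1-p)\sigma^2/p$. From $\sigma^2\le d\sum_va_v^2$ and (12),
$$\omega\le d\Big[\sum_v\frac{a_v^2}p-\sigma^2+2\Big(\sum_va_v-\sigma\Big)\Big].$$
Using (13) and $\sigma_t^2-\sigma_{t+1}^2\le2(\sigma_t-\sigma_{t+1})$, we obtain
$$\langle\omega\rangle\le4d(M_t-M_{t+1})+3d\xi.\tag{14}$$

*Step 3: a pointwise inequality.* Let $\kappa=1/(2d)$. We claim that
$$(1-\kappa)\sigma+\kappa\sigma_1-p\le\tfrac32\omega.\tag{15}$$
Both sides vanish if $p=0$, so let $p>0$. We have $\sigma_1-p\le(d-1)p(1-p)$ and $\kappa(d-1)\le(1-\kappa)/2$. Hence the left side of (15) is at most
$$(1-\kappa)\big[\sigma-p+\tfrac12p(1-p)\big].$$

If $\sigma\ge p$, then $\sigma-p\le\sigma(1-p)\le\omega$ and $p(1-p)\le\omega$, so the bracket is at most $\frac32\omega$. If $\sigma<p$, the bracket is at most $(1-p)(\sigma-p/2)$. This is at most $\omega/2$, because $(\sigma-p)^2\ge0$. This proves (15).

*Step 4: averaging over $t$.* Combining (14), (15) and $M_s\le M_{t+1}$ gives
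$$(1-\kappa)M_s+\kappa M_1-\langle p\rangle\le6d(M_t-M_{t+1})+\tfrac92d\xi.$$
Average over $t=1,\dots,s-1$. Since $s-1=12d^2$, the first term on the right becomes $\kappa(M_1-M_s)$. Cancelling it leaves $M_s\le\langle p\rangle+\frac92d\xi$, which proves the lemma. ∎
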